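# Minimax Regret against Adaptive Adversaries in MDPs with Bandit Feedback and Unknown Transition Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic loop-free Markov decision processes with a fixed unknown transition function, adversarial losses in $[0,1]$ and bandit feedback. The optimal regret rate is $L\sqrt{|X||A|T}$, where $L$ is the episode length, $X$ the state space, $A$ the action space and $T$ the number of episodes. This rate was recently attained for large $T$ and for losses fixed before the interaction. Against an adaptive adversary, which reacts to the learner's policies and past trajectories, the best worst-case bound we know of is larger by a factor of $\sqrt{|X|}$. We give an algorithm whose regret against every adaptive adversary is $\tilde O(L\sqrt{|X||A|T})$ with high probability. The bound holds for every $T$, has no additive term, and needs no reachability assumption. The algorithm keeps no confidence sets and solves one convex program per policy update. Under full information, the same method gives a small-loss bound in which $L$ is replaced by a known bound on the total loss of a trajectory.

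## 1 Introduction

In an adversarial Markov decision process (MDP) the dynamics stay fixed while the losses change between episodes. Rosenberg and Mansour [1] gave the first guarantees for the case in which the dynamics are unknown and only the losses along the learner's trajectory are observed. Their regret is $\tilde O(L|X|\sqrt{|A|T}/\beta)$ if every policy reaches every state with probability at least $\beta$, and $\tilde O(L^{3/2}|X||A|^{1/4}T^{3/4})$ in general. Later work reached the optimal rate $L\sqrt{|X||A|T}$, up to additive terms, when the adversary is *oblivious* and fixes all the losses in advance [2, 3].

Losses often react to the learner. This happens when they are produced by other learning agents, or by the dual player of a constrained or imitation objective. Such an *adaptive* adversary sees the samples from which the learner estimates the dynamics and its own visit probabilities, and it can align the losses with the errors of these estimates.

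We show that adaptivity does not raise the optimal regret beyond logarithmic factors. Our algorithm, "Bandit Tested O-REPS", has regret $\tilde O(L\sqrt{|X||A|T})$ with high probability against any adaptive adversary, for every number of episodes.

The algorithm optimizes over the occupancy measures of *all* transition functions. Each trajectory is used to test the current measure against the real dynamics. Each observed loss is normalized using only episodes that come after it, so the adversary cannot know the normalization when it chooses the loss.

Sections 2 and 3 set up the problem. Section 4 presents the algorithms, Section 5 their guarantees and Section 6 the analysis. The lemmas are proved in the appendices.

### 1.1 Related work

With a known transition function, O-REPS has regret $\tilde O(\sqrt{L|X||A|T})$ [4]. With an unknown one, the lower bound is $\Omega(L\sqrt{|X||A|T})$, even for fixed losses [5]. It holds for layers of equal width, $|A|\ge2$, $L$ at least logarithmic in the width, and $T\ge|X||A|$.

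Jin et al. [6] improved the bounds of [1] to $\tilde O(L|X|\sqrt{|A|T})$. Lee et al. [7] proved a small-loss version against adaptive adversaries. The dependence on $|X|$ was reduced to $\sqrt{|X|}$ under full information in [8, 9], and under bandit feedback by Kulkarni et al. [10], with leading term $L^{5/2}\sqrt{|X||A|T}$. The closest results for bandit feedback are listed below, without logarithmic factors.

| Reference | Adversary | Regret |
|---|---|---|
| Lee et al. [7], worst case | adaptive | $L\lvert X\rvert\sqrt{\lvert A\rvert T}$ + additive term |
| Levy et al. [11] | oblivious | $L^{3/2}\sqrt{\lvert X\rvert\lvert A\rvert T}$ |
| Li and Tsuchiya [2] | oblivious | $L\sqrt{\lvert X\rvert\lvert A\rvert T}+L^2\lvert X\rvert^3\lvert A\rvert^2\max\{\lvert X\rvert\lvert A\rvert,L^2\}$ |
| Zhang [3], in expectation | oblivious | $L\sqrt{\lvert X\rvert\lvert A\rvert T}$ + additive terms |
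| **Theorem 5.1** | **adaptive** | $L\sqrt{\lvert X\rvert\lvert A\rvert T}$ |

For stochastic losses, the optimal rate without an additive term is due to Zhang et al. [12].

Several of our ingredients come from earlier work.

- Feeding temporal-difference errors to an occupancy-measure learner is the idea of [2], and a related bias is injected in [3]. Our test vector is that of [2] with an added quadratic term.
- Freezing the policy over a block, and multiplying the loss estimate by a correction factor, follow [3].
- Normalizing a loss by later episodes is from [10, 2], which build on geometric resampling [13].
- Negative regret terms from changing regularization weights are used in [7]. The logarithmic transformation of the estimates is related to implicit exploration [14].
- Exponential prices come from online admission control [15], and the total variance argument is in the spirit of [16].

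What we add is a regularizer that makes confidence sets unnecessary, a loss estimator that remains optimistic under adaptive losses, and the use of prices to keep a frozen policy under control.

## 2 Problem Formulation

The state space is a disjoint union of nonempty layers $X_0,\dots,X_L$, with $X_0=\{x_0\}$ and $X_L=\{x_L\}$. A *pair* is an element $z=(x,a)$ of $Z=(X\setminus\{x_L\})\times A$. We write $N=|Z|$, so $L\le N\le|X||A|$. From a pair in layer $k$, the unknown transition function $P(\cdot|z)$ leads to $X_{k+1}$. A policy $\pi$ assigns a distribution over actions to each state.

Episode $t=1,\dots,T$ has three steps.

1. The learner chooses a policy $\pi_t$.
2. The adversary chooses $\ell_t:Z\to[0,1]$. It may use $P$, $\pi_t$, all past trajectories, the learner's past random choices, and its own randomness.
3. A trajectory $U_t=(z_0,\dots,z_{L-1})$ is drawn from $P$ and $\pi_t$ with fresh randomness. The learner observes it and suffers $\ell_t(U_t)=\sum_k\ell_t(z_k)$.

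Under bandit feedback the learner sees $\ell_t(z_0),\dots,\ell_t(z_{L-1})$. Under full information it sees all of $\ell_t$.

Let $q^\pi(z)$ be the probability that $\pi$ visits $z$ under $P$. The regret is
$$\mathcal R_T=\sum_{t=1}^T\ell_t(U_t)-C^\star,\qquad C^\star=\min_\pi\sum_{t=1}^T\langle q^\pi,\ell_t\rangle .$$
The minimum is taken after the losses are realized. By Azuma's inequality, replacing $\ell_t(U_t)$ by $\langle q^{\pi_t},\ell_t\rangle$ changes the regret by $O(L\sqrt{T\ln(2/\delta)})$ with probability $1-\delta$.

The learner knows the layers, $A$, $T$ and a confidence parameter $\delta\in(0,1)$. Throughout,
$$\iota=\lceil 6\ln(8NT/\delta)\rceil,\qquad b=16NT .$$
Then $\iota\ge4$, $\ln(|X|b)\le\iota$, and
$$(2N\iota+N+T+1)\,e^{-\iota/2}\le\delta. \tag{1}$$

## 3 Occupancy Measures

Let $\Delta$ be the set of unit flows from $x_0$ to $x_L$. These are the nonnegative vectors $y(z,x')$, indexed by a pair and a state of the next layer, that leave $x_0$ with total mass one and conserve mass at every inner state. Put $y(z)=\sum_{x'}y(z,x')$, so that $\sum_zy(z)=L$. A function on pairs is also treated as a function on the triples $(z,x')$.

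A strictly positive $y\in\Delta$ is the occupancy measure of the policy $\pi^y(a|x)\propto y(x,a)$ under the transition function $P^y(x'|z)=y(z,x')/y(z)$. We call $P^y$ the *model* of $y$.

Every policy $\pi$ defines a point of $\Delta$ through $q^\pi(z,x')=q^\pi(z)P(x'|z)$. Hence, for any vector $G$ on triples,
$$\langle q^\pi,G\rangle=\sum_zq^\pi(z)\,PG(z),\qquad\text{where } PG(z)=\sum_{x'}P(x'|z)G(z,x').$$
So a loss vector for which every $PG(z)$ has mean zero costs a fixed policy nothing in expectation. It may still be costly for a flow with a wrong model.

## 4 The Algorithms

### 4.1 The update

Both algorithms run in epochs. Epoch $i$ plays $\pi^{y_i}$ and produces a loss vector $G_i$ on triples. The update has parameters $\eta>0$ and $1\le m\le 2N/L$. Define
$$h_z(y)=\sum_{x'}y(z,x')\big(\ln y(z,x')-\iota\big),$$
$$F_i(y,\gamma)=\eta\Big\langle y,\sum_{j<i}\tilde G_j\Big\rangle+\sum_z\big(\gamma(z)h_z(y)+\iota\ln\gamma(z)\big),$$
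where
$$\tilde G_j(z,x')=\frac{\gamma_j(z)}{\eta}\ln\Big(1+\frac{\eta\,G_j(z,x')}{\gamma_j(z)}\Big).$$
Starting from $\gamma_0\equiv m$, we let $(y_i,\gamma_i)$ be a saddle point of
$$\min_{y\in\Delta}\ \max_{\gamma_{i-1}\le\gamma\le b}F_i(y,\gamma). \tag{2}$$
This is an entropy-regularized leader in which the weight of a pair grows when the pair becomes unlikely. Appendix A shows that (2) is a convex program and that $y_i>0$.

### 4.2 Testing the model

Fix $y>0$ and constants $\kappa,R>0$ with $\kappa R\le1/8$. Given $f:Z\to[0,\infty)$, set $V(x_L)=0$ and define backwards
$$Q(z)=\min\big\{R,\ f(z)+\mathbb E_{P^y(\cdot|z)}V+\kappa\operatorname{Var}_{P^y(\cdot|z)}V\big\},$$
$$V(x)=\mathbb E_{\pi^y(\cdot|x)}Q+\kappa\operatorname{Var}_{\pi^y(\cdot|x)}Q .$$
A variable in $[0,R]$ with mean $\mu$ has variance at most $R(R-\mu)$. Therefore all these values lie in $[0,R]$.

Now take a real trajectory of $\pi^y$. We *cut* it at the first pair with $Q(z)=R$, if there is one. The cut affects only the bookkeeping, and the learner follows $\pi^y$ to the end. We use the following notation:

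- $I(z)$ indicates that $z$ is visited, and $\hat x_z$ is the state that follows it.
- $J(z)$ indicates that $z$ is visited strictly before the cut, or is visited on an uncut trajectory.
- $D$ indicates that there is a cut.

Let $u_z(x')=V(x')-\mathbb E_{P^y(\cdot|z)}V$ and $\chi_z=u_z+\frac\kappa2u_z^2$. The *test vector* of $f$ is
$$d(z,x')=\frac{J(z)}{y(z)}\big(\chi_z(\hat x_z)-\chi_z(x')\big). \tag{3}$$
If $f$ is determined before the trajectory is drawn, then $Pd(z)$ has conditional mean zero. The reason is that $J(z)$ is decided before $\hat x_z\sim P(\cdot|z)$ is drawn. On the other hand, $\langle y,d\rangle$ is roughly the amount of $f$ collected on the trajectory minus the amount that the model predicts.

### 4.3 Tested O-REPS

This algorithm is for full information. Let $B$ bound the losses as in Theorem 5.2, and let $\kappa\in(0,1/10]$. Each epoch is one episode, and $m=R=1$, $\eta=\kappa/32$. With $c=\ell_t/B$, the algorithm computes the test vector $d$ of
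$$f(z)=(1-5\kappa)c(z)+\mathbf 1\{y(z)<1/b\}$$
and uses the loss vector $G=c+d$.

### 4.4 Bandit Tested O-REPS

Under bandit feedback, the estimate $I(z)\ell_t(z)/y(z)$ has mean $r\ell_t(z)$, where $r=q^{\pi^y}(z)/y(z)$ is unknown. Dividing by the visit count of a fixed block does not remove this bias against an adaptive adversary.

To see this, take a block of two episodes and a pair that is visited with probability $q$. Let its first loss be $0$, and let its second loss be $1$ exactly when the first episode missed it. The total loss has mean $1-q$. Twice the average observed loss (zero if there is no visit) has mean $2q(1-q)$, which is an overestimate for $1/2<q<1$.

We therefore end each epoch at a geometric time and correct every observation using the *remaining* episodes of its epoch. The law of these episodes is the same whatever the adversary has seen. The algorithm also keeps a price $p(z)$, which grows with every visit to $z$. The prices limit the number of counted visits to pairs that the model underestimates.

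**Algorithm 1: Bandit Tested O-REPS**

*Parameters:*
$$W=\sqrt{\frac T{N\iota^5}},\qquad m=\Big\lceil \frac NL\Big\rceil,\qquad R=8W,\qquad \kappa=\frac1{128\iota W},\qquad \eta=\frac{\kappa}{512\iota^2}.$$
If $W<2$, play any policy. Otherwise, for epochs $i=1,2,\dots$:

1. Compute $(y,\gamma)=(y_i,\gamma_i)$ from (2). For every pair set
$$w(z)=1+\frac1{my(z)},\qquad p(z)=\frac{4w(z)}{LW},\qquad \Lambda(z)=0,$$
and set $G=0$.
2. In each episode $t$ of the epoch:
   - Play $\pi^y$. Compute $I$, $J$ and the test vector $d$ of $f=\Lambda+p$.
   - Put $c(z)=\ell_t(z)\mathbf 1\{w(z)\le W\}/L$. It is needed only at visited pairs.
   - Update, coordinatewise and in this order,
$$G\leftarrow G+\frac{Jc}{y}+\Lambda-\frac{I\Lambda}{y}+d,$$
$$\Lambda\leftarrow\Big(1-\frac{I}{1+my}\Big)\Lambda+\Big(1+\frac1w\Big)\frac{Jc}{my},\qquad p\leftarrow\Big(1+\frac{J}{8\iota my}\Big)p .$$
   Here $y$ stands for $y(z)$.
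   - With probability $1/(m+1)$, using a fresh coin, set $G_i=G$ and end the epoch.

## 5 Main Results

**Theorem 5.1.** For every $T\ge1$, every transition function and every adaptive adversary with losses in $[0,1]$, Bandit Tested O-REPS satisfies, with probability at least $1-\delta$,
$$\mathcal R_T\le 2^{18}\,\iota^{5/2}\,L\sqrt{|X||A|T}.$$

Wherever the lower bound of [5] applies, this is optimal up to logarithmic factors. We have not tried to optimize the constant or the power of $\iota$.

**Theorem 5.2.** Consider full information and an adaptive adversary. Suppose that, for a known $B$, the losses lie in $[0,B]$ and $\ell_t(U)\le B$ for every $t$ and every trajectory $U$ that is possible under $P$. For every $\kappa\in(0,1/10]$, Tested O-REPS satisfies, with probability at least $1-\delta$,
$$\mathcal R_T\le 10\kappa\,C^\star+\frac{130\,B|X||A|\iota^2}{\kappa}.$$

Given an upper bound $\bar C\ge C^\star$, tuning $\kappa$ yields $\tilde O\big(\sqrt{B|X||A|\bar C}+B|X||A|\big)$. The choice $\bar C=BT$ is always valid.

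The next consequence uses adaptivity directly. It concerns the objective of apprenticeship learning.

**Corollary 5.3.** Let $\mathcal K\subseteq[0,1]^Z$ be a known nonempty compact convex set, let $q^E\in\Delta$ be a known target, and define $\Phi(q)=\max_{\ell\in\mathcal K}\langle q-q^E,\ell\rangle$. There is a learner whose empirical visit frequencies $\bar I=\frac1T\sum_tI_t$ satisfy, with probability at least $1-\delta$,
$$\Phi(\bar I)\le\min_\pi\Phi(q^\pi)+\tilde O\big(L\sqrt{|X||A|/T}\big).$$

*Proof.* Run Algorithm 1, and choose $\ell_t\in\mathcal K$ by online gradient ascent on the vectors $I_t-q^E\in\mathbb R^Z$. These have Euclidean norm at most $\sqrt{2L}$, and $\mathcal K$ has diameter at most $\sqrt N$. So the ascent has regret at most $\sqrt{2LNT}$ [17]. For every $\pi$,
$$T\Phi(\bar I)\le\sum_t\langle I_t-q^E,\ell_t\rangle+\sqrt{2LNT}\le T\Phi(q^\pi)+\mathcal R_T+\sqrt{2LNT}.$$
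The sequence $\ell_t$ is adaptive, so Theorem 5.1 applies. ∎

## 6 Analysis

We first state two lemmas that are common to both algorithms. For epoch $i$, write
$$\|G\|_i^2=\sum_{z,x'}\frac{y_i(z,x')\,G(z,x')^2}{\gamma_i(z)}.$$

**Lemma 6.1 (the update).**

(a) If $y_i(z)\ge1/b$, then $\gamma_i(z)y_i(z)\ge(1+my_i(z))/3$.

(b) Let $(\mathcal F_i)$ be a filtration such that $y_i$, $\gamma_i$ and a function $\mu_i$ on pairs are $\mathcal F_i$-measurable, and $G_i$ is $\mathcal F_{i+1}$-measurable. Suppose that for all $i,z,x'$,
$$\eta G_i(z,x')\ge-\gamma_i(z)/2,\qquad \mathbb E[PG_i(z)\mid\mathcal F_i]\le\mu_i(z).$$
Then with probability at least $1-2N\iota e^{-\iota/2}$, simultaneously for all $K$ and all policies $\pi$,
$$\sum_{i\le K}\big(\langle y_i,G_i\rangle-2\eta\|G_i\|_i^2\big)\le\sum_{i\le K}\langle q^\pi,\mu_i\rangle+\frac{2N\iota^2}{\eta}.$$

For the second lemma, use the notation of Section 4.2. For a visited pair let
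$$\sigma(z)=\sum_{x'}P^y(x'|z)\big(V(\hat x_z)-V(x')\big)^2 .$$
Let $\xi$ be the sum of $V(x)-Q(x,a)$ over the pairs of the trajectory up to and including the cut, or over all its pairs if there is no cut.

**Lemma 6.2 (the test).**

(a) We have $|\chi_z(x)-\chi_z(x')|\le\frac98|V(x)-V(x')|$, and
$$\langle y,d\rangle=\sum_zJ(z)\Big(f(z)+\frac\kappa2\sigma(z)\Big)+RD+\xi-V(x_0).$$

(b) If $f=f_1+f_2$ with $f_1,f_2\ge0$, then
$$V(x_0)\le\langle y,f\rangle+4\kappa R\langle y,f_1\rangle+8\kappa L\langle y,f_2^2\rangle .$$

(c) In either algorithm, with probability at least $1-e^{-\iota/2}$, we have $\sum_{s\le t}\xi_s\ge-\iota/(2\kappa)$ for all $t$.

### 6.1 Bandit feedback

Assume $W\ge2$. For the analysis, continue the interaction after episode $T$ with zero losses. Let $K\le T$ be the epoch that contains episode $T$. Let $\mathcal F_i$ be the history at the start of epoch $i$, let $\tau_i$ be the length of that epoch, and put
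$$C_i(z)=\sum_{t\in\text{epoch }i}\ell_t(z)/L,\qquad \mu_i(z)=\mathbb E[C_i(z)\mid\mathcal F_i].$$

The first lemma says that the estimates are optimistic, even though the adversary may react within an epoch.

**Lemma 6.3.**

(a) $\mathbb E[PG_i(z)\mid\mathcal F_i]\le\mu_i(z)$ for all $i$ and $z$.

(b) With probability at least $1-Ne^{-\iota/2}$, for all policies $\pi$,
$$\sum_{i\le K}\langle q^\pi,\mu_i\rangle\le\frac1L\sum_{t\le T}\langle q^\pi,\ell_t\rangle+\frac{2T}W+2NW\iota .$$

The second says that each epoch's loss vector accounts for the learner's real loss, with enough left over to cover the second-order term. It holds on every sample path.

**Lemma 6.4.** We always have $\eta G_i(z,x')\ge-\gamma_i(z)/2$. If $\tau_i\le m\iota$, then
$$\langle y_i,G_i\rangle-2\eta\|G_i\|_i^2\ \ge\sum_{t\in\text{epoch }i}\Big(\frac{\ell_t(U_t)}L+\xi_t\Big)-\frac{16\tau_i}W .$$

*Proof of Theorem 5.1.* If $W<2$, then $\mathcal R_T\le LT\le2\iota^{5/2}L\sqrt{NT}$ and we are done.

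Let $W\ge2$. An epoch is longer than $m\iota$ with probability $(m/(m+1))^{m\iota}\le e^{-\iota/2}$. Lemmas 6.3(a) and 6.4 verify the hypotheses of Lemma 6.1(b). By (1), with probability at least $1-\delta$, the first $T$ epochs have length at most $m\iota$ and the conclusions of Lemmas 6.1(b), 6.2(c) and 6.3(b) all hold.

On this event $\sum_{i\le K}\tau_i\le T+m\iota\le2T$. Summing Lemma 6.4 over $i\le K$ gives
$$\frac{\mathcal R_T}L\le\frac{2N\iota^2}\eta+\frac{34T}W+2NW\iota+\frac\iota{2\kappa}=2^{17}N\iota^5W+\frac{34T}W+2NW\iota+64\iota^2W.$$
Since $N\iota^5W=T/W=\iota^{5/2}\sqrt{NT}$, the theorem follows. ∎

### 6.2 Full information

*Proof of Theorem 5.2.* Let $\mathcal F_t$ contain the history before episode $t$ together with $\ell_t$, and take $\mu_t=c=\ell_t/B$. Then $\mathbb E[PG_t\mid\mathcal F_t]=\mu_t$.

A pair with $y(z)<1/b$ has $Q(z)=R$ and hence $J(z)=0$. So by Lemma 6.1(a), $J(z)=1$ implies $\gamma(z)y(z)\ge1/3$. Together with Lemma 6.2(a) and $\gamma\ge1$, this gives $\eta G\ge-\gamma/2$ and
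$$2\eta\|G\|_t^2\le4\eta\langle y,c\rangle+16\eta\sum_zJ\sigma\le\kappa\langle y,c\rangle+\frac\kappa2\sum_zJ\sigma .$$

Lemma 6.2(b) with $f_2=0$ gives
$$V(x_0)\le(1+4\kappa)\big((1-5\kappa)\langle y,c\rangle+N/b\big)\le(1-\kappa)\langle y,c\rangle+1/T .$$
Since $\ell_t(U_t)\le B$, we also have $\sum_zJf+D\ge(1-5\kappa)\ell_t(U_t)/B$. Lemma 6.2(a) therefore yields
$$\langle y,G\rangle-2\eta\|G\|_t^2\ge(1-5\kappa)\frac{\ell_t(U_t)}B+\xi_t-\frac1T .$$

Sum over $t$ and apply Lemmas 6.1(b) and 6.2(c). With probability at least $1-\delta$,
$$(1-5\kappa)\sum_t\ell_t(U_t)\le C^\star+65BN\iota^2/\kappa .$$
Finally, $(1-5\kappa)^{-1}\le1+10\kappa\le2$. ∎

## 7 Conclusions and Future Work

With bandit feedback and an unknown transition function, the regret $\tilde O(L\sqrt{|X||A|T})$ is attainable against adaptive adversaries for every $T$. Our small-loss bound, and the replacement of $L$ by $B$, are proved only under full information. In particular, the bandit bound of [7] can be smaller than Theorem 5.1 when the best policy has very small loss. Extending Theorem 5.2 to bandit feedback is a natural next step, as is reducing the logarithmic factors.

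## A efficient implementation

The function $F_i$ is continuous, convex in $y$ and concave in $\gamma$, and both domains in (2) are compact and convex. So a saddle point exists. The set $\Delta$ contains a strictly positive flow and the entropy has infinite slope at zero, so $y_i>0$.

For $y>0$ we have $h_z(y)<0$, and the inner maximum is attained at $\iota/|h_z(y)|$ clipped to $[\gamma_{i-1}(z),b]$. In particular,
$$\gamma_i(z)\ge\min\{b,\ \iota/|h_z(y_i)|\}. \tag{4}$$
Substituting the maximizer leaves a convex minimization over $\Delta$, with at most $|X|^2|A|$ variables and only flow and nonnegativity constraints. As is customary for O-REPS methods, the analysis takes this program to be solved exactly. The rest of an episode is one backward pass over the triples.

## B proof of Lemma 6.1

**(a)** The entropy of $P^{y_i}(\cdot|z)$ is at most $\ln|X|$. So if $y_i(z)\ge1/b$,
$$|h_z(y_i)|\le y_i(z)\Big(\iota+\ln\frac{|X|}{y_i(z)}\Big)\le2\iota\,y_i(z).$$
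By (4), $\gamma_i(z)y_i(z)\ge1/2$. Also $\gamma_i(z)\ge m$, and $\max\{1/2,s\}\ge(1+s)/3$ for every $s\ge0$.

**(b)** Let $\Psi_i=\min_{y\in\Delta}F_i(y,\gamma_{i-1})$. The saddle point property gives
$$\Psi_i\le F_i(y_i,\gamma_{i-1})\le F_i(y_i,\gamma_i).$$
Since $y_i$ minimizes $F_i(\cdot,\gamma_i)$, every $y\in\Delta$ satisfies
$$F_{i+1}(y,\gamma_i)\ge F_i(y_i,\gamma_i)+\sum_{z,x'}\Big[\gamma_i\Big(y\ln\frac y{y_i}-y+y_i\Big)+\eta\tilde G_i\,y\Big].$$
The minimum of the bracket over $y\ge0$ is
$$\gamma_iy_i\big(1-e^{-\eta\tilde G_i/\gamma_i}\big)=\gamma_iy_i\,\frac{s}{1+s},\qquad s=\frac{\eta G_i}{\gamma_i}\ge-\frac12 .$$
In this range $s/(1+s)\ge s-2s^2$. Hence
$$\Psi_{i+1}-\Psi_i\ge\eta\big(\langle y_i,G_i\rangle-2\eta\|G_i\|_i^2\big).$$

Each layer carries a distribution on at most $N|X|$ triples, so $\Psi_1\ge-2mL\iota\ge-N\iota^2$. Moreover $h_z(q^\pi)\le-\iota q^\pi(z)$ and $\ln\gamma_K(z)\le\iota$. Using $\Psi_{K+1}\le F_{K+1}(q^\pi,\gamma_K)$, we get
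$$\sum_{i\le K}\big(\langle y_i,G_i\rangle-2\eta\|G_i\|_i^2\big)\le\sum_zq^\pi(z)\Big(\sum_{i\le K}P\tilde G_i(z)-\frac{\iota\gamma_K(z)}\eta\Big)+\frac{2N\iota^2}\eta. \tag{5}$$

Now fix $z$ and an integer $0\le j\le\lceil\log_2b\rceil$, and let $\lambda=2^{-j}\eta$. If $\gamma_i(z)\le2^j$, Jensen's and Bernoulli's inequalities give
$$e^{\lambda P\tilde G_i(z)}\le\sum_{x'}P(x'|z)\Big(1+\frac{\eta G_i(z,x')}{\gamma_i(z)}\Big)^{\gamma_i(z)2^{-j}}\le1+\lambda PG_i(z).$$
Therefore
$$\exp\Big(\lambda\sum_{i\le K}\mathbf 1\{\gamma_i(z)\le2^j\}\big(P\tilde G_i(z)-\mu_i(z)\big)\Big)$$
is a supermartingale in $K$. By Ville's inequality it stays below $e^{\iota/2}$, except with probability $e^{-\iota/2}$.

Take a union bound over the at most $2N\iota$ choices of $(z,j)$. For given $z$ and $K$, choose $j$ with $\gamma_K(z)\le2^j<2\gamma_K(z)$. The weights are nondecreasing in $i$, so all the indicators equal one, and
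$$\sum_{i\le K}\big(P\tilde G_i(z)-\mu_i(z)\big)\le\frac{\iota\gamma_K(z)}\eta .$$
Substituting into (5) proves the claim. The event does not depend on $\pi$. ∎

## C proof of Lemma 6.2

**(a)** We have
$$\chi_z(x)-\chi_z(x')=\big(V(x)-V(x')\big)\Big(1+\frac\kappa2\big(u_z(x)+u_z(x')\big)\Big).$$
Since $|u_z|\le R$ and $\kappa R\le1/8$, the first claim follows.

Let $v=\operatorname{Var}_{P^y(\cdot|z)}V$. Then $\mathbb E_{P^y(\cdot|z)}\chi_z=\kappa v/2$ and $\sigma(z)=u_z(\hat x_z)^2+v$. If $J(z)=1$, then $Q(z)<R$, so the minimum in its definition is not active. Hence
$$\sum_{x'}y(z,x')d(z,x')=u_z(\hat x_z)-\kappa v+\frac\kappa2\sigma(z)=V(\hat x_z)-Q(z)+f(z)+\frac\kappa2\sigma(z).$$
Along the trajectory, the terms $V(\hat x_z)-Q(z)$ with $J(z)=1$ sum to $\xi-V(x_0)+RD$. Here we use that $V(x_L)=0$ and that $Q=R$ at a cut.

**(b)** Draw a trajectory from the model $P^y$ and the policy $\pi^y$. Let $Y_0,\dots,Y_{2L}$ be the sequence $V(x_0),Q(z_0),V(x_1),\dots,V(x_L)$ along it. Let $\bar Y_j$ and $v_j$ be the conditional mean and variance of $Y_{j+1}$, given the trajectory up to the position of $Y_j$.

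Put $a_j=\kappa v_j$ at states, and $a_j=\kappa v_j+f(z)$ at pairs. Then $0\le Y_j\le\bar Y_j+a_j$. With $\mathcal V=\sum_j\mathbb Ev_j$, this gives
$$V(x_0)\le\langle y,f\rangle+\kappa\mathcal V .$$
It also gives $Y_j^2-\bar Y_j^2\le2Y_ja_j$, and therefore
$$\mathbb EY_j^2+\mathbb Ev_j\le\mathbb EY_{j+1}^2+2\,\mathbb E[Y_ja_j].$$

Let $S=2\sum_j\mathbb E[Y_ja_j]$. Summing the last inequality shows that $\mathcal V\le S$ and that $\mathbb EY_j^2\le S$ for all $j$. Using $Y_j\le R$ and $2Qf_2\le Q^2/(4L)+4Lf_2^2$, we obtain
$$S\le2\kappa R\,\mathcal V+2R\langle y,f_1\rangle+\frac S4+4L\langle y,f_2^2\rangle .$$
Since $2\kappa R\mathcal V\le S/4$, it follows that $\mathcal V\le S\le4R\langle y,f_1\rangle+8L\langle y,f_2^2\rangle$.

**(c)** Each term of $\xi_t$ has the form $\kappa v-\zeta$. Here $\zeta=Q(x,a)-\mathbb E_{\pi^y(\cdot|x)}Q$ has conditional mean zero and conditional variance $v$. Whether the term is included is decided before $a$ is drawn.

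As $|\kappa\zeta|\le1$, the conditional mean of $e^{\kappa\zeta-\kappa^2v}$ is at most one. Thus $\exp(-\kappa\sum_{s\le t}\xi_s)$ is a supermartingale, and Ville's inequality applies. ∎

## D proof of Lemma 6.3

**(a)** Fix an epoch and a pair $z$. Write $y=y(z)$, $q=q^{\pi^{y_i}}(z)$, $r=q/y$ and $a=1/w(z)$. Note that $mq/(1+my)=ar$.

The test vectors contribute mean zero to $PG_i(z)$, because they form a bounded martingale difference sequence and $\mathbb E\tau_i<\infty$. The rest of $G_i(z,\cdot)$ is
$$\sum_sJ_sc_s/y+\sum_t\Lambda_t(1-I_t/y),$$
where the sums run over the episodes of the epoch and
$$\Lambda_t=\sum_{s<t}\frac{(1+a)J_sc_s}{my}\prod_{s<u<t}\Big(1-\frac{I_u}{1+my}\Big).$$

Condition on everything up to the end of episode $s$, before its coin is tossed. The policy is frozen for the rest of the epoch, and trajectories do not depend on the current losses. So, whatever the adversary does, the remaining coins and the remaining indicators $I_u$ are independent, and each $I_u$ has mean $q$.

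The conditional mean of all the terms that carry the factor $J_sc_s$ is therefore
$$\frac{J_sc_s}y\Big[1+\frac{1+a}m\sum_{j\ge1}\Big(\frac m{m+1}\Big)^j\Big(1-\frac q{1+my}\Big)^{j-1}(1-r)\Big].$$
The series sums to $m(1-r)/(1+ar)$. So this mean equals $\rho J_sc_s/y$, where
$$\rho=\frac{2+a-r}{1+ar},\qquad r\rho=1-\frac{(1-r)^2}{1+ar}\le1 .$$

Given the past and $\ell_s$, the mean of $J_s$ is at most $q$. If $\rho\ge0$, the mean of $\rho J_sc_s/y$ is thus at most $r\rho c_s\le c_s$. If $\rho<0$, it is at most $0$. In both cases it is at most $\ell_s(z)/L$. Summing over $s$ proves (a).

**(b)** From any episode on, the expected remaining length of its epoch, including that episode, is $m+1$. Hence
$$\mathbb E[C_i(z)^2\mid\mathcal F_i]\le\frac{2(m+1)}L\,\mu_i(z).$$
Take $\lambda=L/((m+1)W)$. Since $e^{-s}\le1-s+s^2/2$ for $s\ge0$,
$$\mathbb E[e^{-\lambda C_i(z)}\mid\mathcal F_i]\le e^{-\lambda(1-1/W)\mu_i(z)} .$$
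By Ville's inequality and a union bound, with probability at least $1-Ne^{-\iota/2}$, every $z$ satisfies
$$\Big(1-\frac1W\Big)\sum_{i\le K}\mu_i(z)\le\sum_{t\le T}\frac{\ell_t(z)}L+\frac{(m+1)W\iota}{2L}.$$
Now use $(1-1/W)^{-1}\le1+2/W\le2$, multiply by $q^\pi(z)$, and sum over $z$. Since $\sum_zq^\pi(z)=L$ and $m+1\le2N$, the claim follows. ∎

## E proof of Lemma 6.4

Fix an epoch and drop its index. Let $p_0=4w/(LW)$ be the initial price, and let $p_t$ and $\Lambda_t$ be the values at the start of episode $t$. Let $n_t(z)=\sum_{s<t}J_s(z)$ and $n(z)=\sum_tJ_t(z)$. Define
$$\Pi=\sum_{t,z}J_tp_t,\qquad \Sigma=\sum_{t,z}J_t\sigma_t,\qquad \mathcal D=\sum_tD_t .$$

**Step 1: bounds at a single pair.** Recall that $1+my=my\,w$. Each increment of $\Lambda$ is at most $2/(Lmy)$, and it occurs only on a visit and only if $w\le W$. Each visit removes the fraction $1/(1+my)$ of $\Lambda$, and the total removed cannot exceed the total added. Hence
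$$\Lambda_t\le\frac{2w}L\mathbf 1\{w\le W\},\qquad \Lambda_t\le\frac{2n_t}{Lmy},\qquad \sum_tI_t\Lambda_t\le\frac{2nw}L\mathbf 1\{w\le W\}. \tag{6}$$

The price satisfies $p_t\ge p_0\big(1+n_t/(8\iota my)\big)$. Combining this with (6), and also summing the price update, we get
$$w\Lambda_t\le4\iota Wp_t,\qquad p_t\le p_0+\frac1{8\iota my}\sum_sJ_sp_s . \tag{7}$$

If $n(z)=0$, then $G(z,\cdot)=0$. Suppose instead that $n(z)\ge1$. A visit with $J=1$ requires $p<R$. This has two consequences.

- We have $w<2LW^2$, and so $y>1/(mw)\ge1/b$.
- We have $\big(1+\frac1{8\iota my}\big)^{n-1}<R/p_0\le b$, and so $n\le1+(1+8\iota my)\iota\le8\iota^2(1+my)$.

By Lemma 6.1(a), every pair with $n\ge1$ therefore satisfies
$$n\le24\iota^2\gamma y,\qquad mw\le3\gamma . \tag{8}$$

By (6) and Lemma 6.2(a), $G\ge-(2W+\frac98R)\,n/y=-11Wn/y$. With (8), this gives $\eta G/\gamma\ge-264\eta\iota^2W\ge-1/2$, which is the first claim.

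From now on, assume $\tau\le m\iota$.

**Step 2: the first-order term.** Apply Lemma 6.2(b) with $f_1=p_t$ and $f_2=\Lambda_t$. We have $4\kappa R\le1/2$. By (6) and (7),
$$8\kappa L\Lambda_t^2\le16\kappa w\Lambda_t\le p_t/2 .$$
Hence $V_t(x_0)\le\langle y,\Lambda_t\rangle+2\langle y,p_t\rangle$.

Let $g_t$ be the increment of $G$ in episode $t$. Lemma 6.2(a) gives
$$\langle y,g_t\rangle\ge\sum_zJ_t\Big(c_t+p_t+\frac\kappa2\sigma_t\Big)-\sum_z(I_t-J_t)\Lambda_t+8WD_t+\xi_t-2\langle y,p_t\rangle .$$
We bound three parts of the right side.

- By (6), $\sum_z(I_t-J_t)\Lambda_t\le2WD_t$.
- A pair with $w>W$ has $1/L\le p_t/4$. So $\ell_t(U_t)/L\le\sum_zJ_t(c_t+p_t/4)+D_t$.
- We have $\langle y,p_0\rangle=\frac4{LW}(L+N/m)\le8/W$. So (7) gives $\sum_t\langle y,p_t\rangle\le8\tau/W+\Pi/8$.

Summing over the epoch,
$$\langle y,G\rangle\ge\sum_t\Big(\frac{\ell_t(U_t)}L+\xi_t\Big)-\frac{16\tau}W+\frac\Pi2+\frac\kappa2\Sigma+5W\mathcal D . \tag{9}$$

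**Step 3: the second-order term.** Write $G=G^{(1)}+G^{(2)}+G^{(3)}+G^{(4)}$, with
$$G^{(1)}=\sum_t\frac{J_tc_t}y,\qquad G^{(2)}=\sum_t\Lambda_t,\qquad G^{(3)}=-\sum_t\frac{I_t\Lambda_t}y,\qquad G^{(4)}=\sum_td_t .$$
Since $p_t\ge4/(LW)$, we have $\sum_zn/L\le W\Pi/4$.

For the first part, $0\le G^{(1)}\le n/(Ly)$. So (8) gives
$$\|G^{(1)}\|^2\le24\iota^2\sum_z\frac n{L^2}\le6\iota^2W\Pi .$$

For the second part, (6) and (8) show that $G^{(2)}$ is at most $6\iota\gamma/L$ and also at most $2\iota n/(Ly)$. Multiplying these two bounds,
$$\|G^{(2)}\|^2\le12\iota^2\sum_z\frac n{L^2}\le3\iota^2W\Pi .$$

For the third part, the last bound in (6), together with (8), gives
$$\|G^{(3)}\|^2\le48\iota^2\sum_{t,z}I_tw\Lambda_t\le192\iota^3W\Pi+96\iota^2W^2\mathcal D .$$
The second inequality uses (7) for the visits with $J_t=1$. For the other visits it uses $w\Lambda_t\le2W^2/L$, and the fact that there are at most $LD_t$ of them in episode $t$.

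For the fourth part, the Cauchy–Schwarz inequality, Lemma 6.2(a) and (8) give
$$\|G^{(4)}\|^2\le\frac{81}{64}\sum_z\frac n{\gamma y}\sum_tJ_t\sigma_t\le31\iota^2\Sigma .$$

Finally, $\|G\|^2\le4\sum_j\|G^{(j)}\|^2$ and $\eta=\kappa/(512\iota^2)=1/(2^{16}\iota^3W)$. Therefore
$$2\eta\|G\|^2\le8\eta\big(201\iota^3W\Pi+96\iota^2W^2\mathcal D+31\iota^2\Sigma\big)\le\frac\Pi2+5W\mathcal D+\frac\kappa2\Sigma .$$
Subtracting this from (9) proves the lemma. ∎
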